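\documentclass[12pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\pt}{\tilde{p}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}
\title{A Short Proof of Asymptotic Optimality in Quickest Detection with
Stochastic Sample Right Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider quickest change detection by a sensor that pays for its samples
with randomly harvested energy. Geng and Lai showed that sampling whenever
possible and running the cumulative sum (CUSUM) test is asymptotically optimal
for Lorden's and Pollak's criteria. We give a short, self-contained proof that
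covers both criteria, both types of average run length (ARL) constraint and all
i.i.d.\ energy arrivals at once. A gambler's ruin identity converts time into
samples, and Jensen's inequality, summed over the change point, gives the lower
bound on the delay. Geng and Lai also state that their scheme is exactly
optimal under the algorithm level ARL constraint. We show by example that this
statement is false when the battery can store even one unit. We prove that it
holds up to an additive constant, which is zero when there is no storage.
\end{abstract}

\section{Introduction}\label{sec:intro}

A sensor that lives on harvested energy can run indefinitely, but it can
measure only when its battery allows. If its task is to report a change in its
surroundings, it faces two coupled decisions: when to spend energy, and when to
raise the alarm.

Without an energy constraint the problem is classical. The density of
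independent observations switches from $f_0$ to $f_1$ at an unknown time, and
one minimizes a worst case delay, in the sense of Lorden \cite{Lorden} or
Pollak \cite{Pollak85}, while keeping the average run length (ARL) to false
alarm at least $\gamma$. The best delay is asymptotic to $(\log\gamma)/I$,
where $I$ is the Kullback--Leibler divergence of $f_1$ from $f_0$. Page's
CUSUM test \cite{Page} attains this rate, and for Lorden's criterion it is
exactly optimal \cite{Moustakides,Ritov}.

Geng and Lai \cite{GL} added a finite battery with i.i.d.\ energy arrivals, and
proposed to sample whenever possible and run CUSUM. Their main theorem
\cite[Secs.~IV and V]{GL} says that this scheme is asymptotically optimal for
both criteria, with delay asymptotic to $(\log\gamma)/(\pt I)$, where $\pt$ is
its long run sampling rate. Their proof uses the stationary behavior of the
battery and laws of large numbers to check the hypotheses of two general
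theorems of T.~L.~Lai \cite{Lai}. Achievability is argued separately for each
criterion and each arrival model.

In this paper, we derive the theorem from three elementary inequalities. The
first says that, with a battery of size $C$, no policy can expect more than
$\pt D+C$ samples in a period of expected length $D$, while the greedy policy
can expect at least $\pt D-C$. The second says that every strategy whose
conditional expected delay is at most $D$ slots has
\begin{equation}\label{eq:intro}
\mathrm{ARL}\le 2D^2e^{I(\pt D+C)}.
\end{equation}
The third is the familiar performance bound for CUSUM. The proof needs no law
of large numbers, no ergodic or renewal theorem, and no earlier result on
change detection.

We then turn to a second statement in \cite[Sec.~III]{GL}: for Bernoulli
arrivals, and an ARL counted in samples, the scheme is exactly optimal for
Lorden's criterion. This statement is false. We give a strategy with the same
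ARL whose delay is $15$ instead of $16$. In its place we prove, for all arrival
laws and all thresholds above one, that the scheme is within $2C/\pt$ of the
optimum. The proof of the main theorem does not depend on this part.

Several earlier works are close to ours. The standard converse, due to Lai
\cite{Lai} and followed recently in \cite{RR}, selects a window in which false
alarms are rare, splits according to the size of the likelihood ratio, and
applies a maximal law of large numbers. We use instead the argument behind
Wald's bound on the expected sample size \cite{Wald}, namely a change of
measure followed by Jensen's inequality. Arguments of this type appear in
change detection with controlled sampling in \cite{GSL,Cao}, under constraints
on the false alarm probability over a finite horizon. We reach the ARL
constraint by averaging over change points with survival probabilities as
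weights, as in \cite{PT}, after inserting a summable function of the delay. We
have not seen \eqref{eq:intro} elsewhere. Our CUSUM bound uses two standard
devices: the Shiryaev--Roberts martingale \cite{Pollak87}, and the truncation
in the textbook proof of the elementary renewal theorem. Greedy use of energy
is known to be optimal for linear rewards \cite{SMJG}, and our function $h$
below is a bias function in the sense of average reward dynamic programming
\cite{Puterman}. For an infinite battery, Dey \cite{Dey} obtains finer
asymptotics of the greedy scheme from Markov renewal theory. Finally, our
corrected exact result follows the plan of Moustakides \cite{Moustakides}, with
his optimal stopping step replaced by a comparison of occupation measures.

Section~\ref{sec:model} describes the model and Section~\ref{sec:asym} proves
the main theorem. Section~\ref{sec:exact} gives the corrected exact result,
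Section~\ref{sec:example} gives the counterexample, and
Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:model}

Under $P_t$, the variables $X_1,X_2,\ldots$ are independent, with density $f_0$
before slot $t$ and density $f_1$ from slot $t$ on. Under $P_\infty$ there is no
change. Put $L=f_1/f_0$ and $l=\log L$. As usual, $I=\int l f_1$ is assumed
positive and finite. Hence $l$ is $f_1$-integrable and $\E_\infty[L(X_k)]=1$.

In slot $k$ the sensor harvests $\nu_k\in\{0,1,2,\ldots\}$ units of energy. The
$\nu_k$ are i.i.d., independent of the $X_k$, and $p_0=P(\nu_1=0)<1$. The
sensor then spends $\mu_k\in\{0,1\}$ units. It observes $Z_k=X_k$ if $\mu_k=1$,
and the blank symbol $Z_k=\phi$ otherwise. We set $L(\phi)=1$. The battery has
finite integer capacity $C\ge0$, starts at a fixed $E_0\in\{0,\ldots,C\}$, and
must satisfy
\[
E_k=\min\{C,\,E_{k-1}+\nu_k-\mu_k\}\ge0 .
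\]
Let $\F_k=\sigma(Z_1,\ldots,Z_k)$ and
$\G_k=\F_k\vee\sigma(\nu_1,\ldots,\nu_k)$. A \emph{strategy} is a pair $(\mu,T)$
in which $\mu_k$ is determined by $\G_{k-1}$ and $\nu_k$, and $T\ge1$ is an
$(\F_k)$-stopping time. Everything below also holds with $\F_k$ replaced by
$\G_k$, so the alarm may be allowed to depend on the arrivals.

The numbers of slots and of samples from time $t$ to the alarm are
\[
\tau_t=(T-t+1)^+,\qquad N_t=\sum_{k=t}^{T}\mu_k ,
\]
and we write $N=N_1$. Lorden's and Pollak's delays are
\[
d(\mu,T)=\sup_{t}\,\esssup\E_t[\tau_t\mid\F_{t-1}],\qquad
d_P(\mu,T)=\sup_{t}\,\E_t[T-t\mid T\ge t],
\]
where the last supremum is over those $t$ with $P_t(T\ge t)>0$. The
\emph{system level} ARL constraint is $\E_\infty[T]\ge\gamma$, and the
\emph{algorithm level} ARL constraint is $\E_\infty[N]\ge\gamma$. Minimizing
either delay under either constraint gives four problems, which include
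(P1)--(P3) of \cite{GL}. They are linked by
\begin{equation}\label{eq:order}
d_P(\mu,T)+1\le d(\mu,T),\qquad N\le T .
\end{equation}

Write $\Lambda_{t,k}=\prod_{i=t}^{k}L(Z_i)$, with empty products equal to one.
The scheme of \cite{GL} combines the greedy allocation
$\mu_k^*=\ind{E_{k-1}+\nu_k\ge1}$ with the CUSUM rule of threshold $B>1$,
\[
T_B=\inf\{k\ge1:W_k\ge B\},\qquad W_k=\max_{1\le j\le k+1}\Lambda_{j,k}.
\]
Equivalently, $W_0=1$ and $W_k=\max\{1,W_{k-1}L(Z_k)\}$.

Two basic facts follow because $\mu_k$ and $\ind{T\ge k}$ are fixed before
$X_k$ is seen. First, $P_t$ has density $\Lambda_{t,k}$ with respect to
$P_\infty$ on $\G_k\vee\sigma(\nu_{k+1})$. In particular, the two measures
agree on $\G_{t-1}$. Second, if $g$ is $f_1$-integrable, $g(\phi)=0$ and
$\E_t[N_t]<\infty$, then taking expectations term by term in
$\sum_{k\ge t}\mu_k\ind{T\ge k}g(X_k)$ gives Wald's identity
\begin{equation}\label{eq:wald}
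\E_t\Big[\sum_{k=t}^{T}g(Z_k)\Bigm|\G_{t-1}\Big]
=\E_t[N_t\mid\G_{t-1}]\int g f_1 .
\end{equation}

\section{Asymptotically optimal solution under both ARL constraints}
\label{sec:asym}

We first relate samples to slots. We then bound the delay of every strategy
from below, and show that $(\mu^*,T_B)$ meets the bound.

\begin{lem}\label{lem:energy}
There is a constant $\pt>0$, depending only on $C$ and the law of $\nu_1$, such
that for every strategy and every $t\ge1$,
\begin{equation}\label{eq:any}
\E_t[N_t\mid\G_{t-1}]\le\pt\,\E_t[\tau_t\mid\G_{t-1}]+C .
\end{equation}
If $\mu=\mu^*$, then also
\begin{equation}\label{eq:greedy}
\pt\,\E_t[\tau_t\mid\G_{t-1}]\le\E_t[N_t\mid\G_{t-1}]+C .
\end{equation}
\end{lem}
\begin{proof}
See Appendix~\ref{apd:energy}.
\end{proof}

\begin{rmk}
Taking $t=1$ and $T=n$ gives $\pt=\lim_n n^{-1}\sum_{k\le n}P(\mu^*_k=1)$. So
$\pt$ is the long run sampling rate of $\mu^*$, which is the constant used in
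\cite{GL}. For Bernoulli arrivals with parameter $p$, it equals $p$.
\end{rmk}

\begin{lem}\label{lem:lower}
If a strategy has $D=d_P(\mu,T)+1<\infty$, then
$\E_\infty[T]\le2D^2e^{I(\pt D+C)}$.
\end{lem}
\begin{proof}
See Appendix~\ref{apd:lower}.
\end{proof}

\begin{lem}\label{lem:upper}
Let $B>1$, and let $u>0$ be large enough that $I_u=\int\min\{l,u\}f_1>0$. Then
$(\mu^*,T_B)$ satisfies
\[
\pt\,d(\mu^*,T_B)\le\frac{\log B+u}{I_u}+C
\qquad\text{and}\qquad \E_\infty[N]\ge B .
\]
\end{lem}
\begin{proof}
See Appendix~\ref{apd:upper}.
\end{proof}

\begin{thm}[Geng and Lai]\label{thm:main}
For $\gamma>1$, the strategy $(\mu^*,T_\gamma)$ satisfies both ARL constraints.
In each of the four problems, its delay and the optimal delay are both
\[
(1+o(1))\,\frac{\log\gamma}{\pt I}\qquad\text{as }\gamma\to\infty .
\]
\end{thm}
\begin{proof}
Feasibility follows from Lemma~\ref{lem:upper} and $N\le T$. Take
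$u=\sqrt{\log\gamma}$ in that lemma. Since $I_u\to I$ as $u\to\infty$, we get
$d(\mu^*,T_\gamma)\le(1+o(1))(\log\gamma)/(\pt I)$.

Conversely, either constraint implies $\E_\infty[T]\ge\gamma$. Put
$D=d_P(\mu,T)+1$. Then either $D>(\log\gamma)/(\pt I)$, or
Lemma~\ref{lem:lower} gives
\[
\pt ID\ge\log\gamma-2\log\frac{\log\gamma}{\pt I}-IC-\log2 .
\]
Thus $d_P(\mu,T)\ge(1-o(1))(\log\gamma)/(\pt I)$, uniformly over feasible
strategies. By \eqref{eq:order}, both bounds apply to both delays.
\end{proof}

\begin{rmk}
Since $T_B$ is nondecreasing in $B$, the same asymptotics hold for any feasible
threshold $B\in(1,\gamma]$. By Lemma~\ref{lem:upper}, this covers a threshold
tuned to meet either constraint with equality.
\end{rmk}

\section{Lorden's formulation with the algorithm level ARL constraint}
\label{sec:exact}

For Lorden's delay and the algorithm level constraint, which is problem (P1) of
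\cite{GL}, the loss of the greedy scheme stays bounded.

\begin{thm}\label{thm:exact}
Let $B>1$, and let $\eta$ be the value of $\E_\infty[N]$ for $(\mu^*,T_B)$.
Every strategy with $\E_\infty[N]\ge\eta$ satisfies
\[
d(\mu,T)\ge d(\mu^*,T_B)-2C/\pt .
\]
In particular, $(\mu^*,T_B)$ is exactly optimal when $C=0$.
\end{thm}
\begin{proof}
See Appendix~\ref{apd:exact}.
\end{proof}

For Bernoulli arrivals, the optimality lemma of \cite[Sec.~III]{GL} asserts
this inequality without the term $2C/\pt$. The next section shows that a
correction term is needed for every $C\ge1$.

\section{Numerical Example}\label{sec:example}

Let $f_0$ be uniform on $[0,1]$ and $f_1$ uniform on $[0,1/2]$. Let the arrivals
be Bernoulli with parameter $1/4$, and let $E_0=0$ and $C\ge1$.

\begin{prop}\label{prop:example}
The strategy $(\mu^*,T_{16})$ has $\E_\infty[N]=30$ and $d=16$. There is a
strategy with $\E_\infty[N]=30$ and $d=15$.
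\end{prop}
\begin{proof}
Call a sample a \emph{hit} if it is at most $1/2$. Hits have probability $1/2$
before the change and probability one after it. Since $L=2$ on a hit and $L=0$
otherwise, $T_{16}$ stops at the first run of four hits. A fair coin needs
$2^{n+1}-2$ tosses on average to show $n$ heads in a row, so $\E_\infty[N]=30$.
In the worst case the alarm requires four arrivals after the change, so $d=16$.

The second strategy repeats the following round.
\begin{enumerate}
\item Stay idle up to and including the next slot with an arrival, so that the
battery holds at least one unit. Set a counter to $1$.
\item Sample exactly in the slots with an arrival, which leaves the battery
level unchanged. Add $1$ to the counter after a hit, and reset it to $0$ after
any other sample. Continue until the counter reaches $3$.
\item Sample in the very next slot, as the stored unit permits. Raise the alarm
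if this sample is at most $13/30$. Otherwise begin a new round.
\end{enumerate}
The decision to stop depends only on the sequence of samples, so this defines
an $(\F_k)$-stopping time.

Under $P_\infty$, step 2 extends a run of length one to a run of length three,
which takes $14-2=12$ samples on average. A round therefore uses $13$ samples on
average. Independently of its length, it ends in an alarm with probability
$13/30$. Hence $\E_\infty[N]=30$.

After the change, a full round takes three arrivals and one more slot, or $13$
slots on average. It ends in an alarm with probability $13/15$. So the mean time
to alarm from the start of a round is $15$. Whatever the history at the change
point, the round in progress needs at most three arrivals and one more slot, and
it fails with probability $2/15$. The conditional delay is thus at most
$13+\frac{2}{15}\cdot15=15$, with equality at $t=1$.
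\end{proof}

The argument in \cite[App.~A]{GL} identifies minimizing the delay in slots with
minimizing the delay in samples. The example separates the two, because a
sample paid for before the change needs no wait for energy after it.

\section{Conclusion}\label{sec:conclusion}

The battery enters the problem only through an exchange rate $\pt$ between slots
and samples, valid up to an additive error $C$. Given this, Wald's identity and
Jensen's inequality show that greedy sampling with CUSUM is asymptotically
optimal in all four formulations. The additive error has a real effect: stored
energy can defeat exact optimality under the algorithm level constraint,
although by at most $2C/\pt$ slots.

\appendices

\section{Proof of Lemma~\ref{lem:energy}}\label{apd:energy}

For $j\ge0$, let $r(j)$ be the probability that the random walk started at $j$,
with steps $\nu_i-1$, visits $0$ before it exceeds $C$. Then $r(0)=1$, $r(j)=0$
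for $j>C$, and conditioning on the first step gives
\begin{equation}\label{eq:ruin}
r(j)=\E[r(j+\nu_1-1)],\qquad 1\le j\le C .
\end{equation}
Define
\[
h(x)=\sum_{j=0}^{x}r(j),\qquad h(-1)=0,\qquad \pt=\E[h(\nu_1-1)].
\]
For $x\ge0$ we have $h(x)=h(\min\{C,x\})\in[1,C+1]$. In particular,
$\pt\ge1-p_0>0$.

Let $x=E_{k-1}+\nu_k$. The quantity $\mu_k+h(E_k)$ equals $1+h(x-1)$ if
$\mu_k=1$, and $r(x)+h(x-1)$ if $\mu_k=0$. Hence
\[
\mu_k+h(E_k)\le1+h(E_{k-1}+\nu_k-1),
\]
with equality for $\mu^*$, which is idle only when $x=0$. By \eqref{eq:ruin},
the function $j\mapsto1+\E[h(j+\nu_1-1)]-h(j)$ has zero increments on
$\{0,\ldots,C\}$. Its value at $0$ is $\pt$. Since $\nu_k$ is independent of
$\G_{k-1}$, it follows that
\[
\E_t[\mu_k+h(E_k)-h(E_{k-1})\mid\G_{k-1}]\le\pt ,
\]
again with equality for $\mu^*$. Multiply by $\ind{T\ge k}$, sum over
$t\le k\le n$, and condition on $\G_{t-1}$. The terms in $h$ telescope to a
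quantity in $[-C,C]$. This gives \eqref{eq:any} and \eqref{eq:greedy} for
$\min\{T,n\}$, and monotone convergence gives them for $T$.

\section{Proof of Lemma~\ref{lem:lower}}\label{apd:lower}

Fix $t$ with $P_\infty(T\ge t)=P_t(T\ge t)>0$, and write
$\hat\E=\E_t[\,\cdot\mid T\ge t]$. Then $\hat\E[\tau_t]\le D$, so $T$ is finite
$P_t$-almost surely. By \eqref{eq:wald} and \eqref{eq:any},
\[
\hat\E[\log\Lambda_{t,T}]=I\,\hat\E[N_t]\le I(\pt D+C).
\]
Change measure on each event $\{T=k\}$, and then apply Jensen's inequality to
$\exp$ and to $\log$. With the convention $\infty^{-2}=0$, this gives
\[
\E_\infty[\tau_t^{-2}\mid T\ge t]
\ \ge\ \hat\E\big[\tau_t^{-2}\Lambda_{t,T}^{-1}\big]
\ \ge\ \exp\big(-2\hat\E[\log\tau_t]-\hat\E[\log\Lambda_{t,T}]\big)
\ \ge\ D^{-2}e^{-I(\pt D+C)} .
\]
Multiply by $P_\infty(T\ge t)$ and sum over $t$. Since $\sum_{j\ge1}j^{-2}<2$
and $\sum_{t\ge1}P_\infty(T\ge t)=\E_\infty[T]$, we obtain
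\[
2\ \ge\ \E_\infty\Big[\sum_{t=1}^{T}\frac1{(T-t+1)^2}\Big]
\ \ge\ \E_\infty[T]\,D^{-2}e^{-I(\pt D+C)} .
\]

\section{Proof of Lemma~\ref{lem:upper}}\label{apd:upper}

Fix $t$ and let $T=\min\{T_B,n\}$. On $\{T\ge t\}$ we have
$\Lambda_{t,T-1}\le W_{T-1}<B$, and therefore
\[
\sum_{k=t}^{T}\min\{l(Z_k),u\}\le\log B+u .
\]
On $\{T<t\}$ the sum is empty and the bound is trivial. By \eqref{eq:wald},
$I_u\,\E_t[N_t\mid\G_{t-1}]\le\log B+u$. Insert this in \eqref{eq:greedy}, let
$n\to\infty$, and condition on $\F_{t-1}$ to get the bound on the delay.

By Lemma~\ref{lem:lower}, $T_B$ is then finite $P_\infty$-almost surely. Let
$R_0=0$ and
\[
R_k=(R_{k-1}+\mu_k^*)L(Z_k)=\sum_{j=1}^{k}\mu_j^*\Lambda_{j,k}.
\]
Under $P_\infty$, the process $R_k-\sum_{j\le k}\mu_j^*$ is a martingale with
mean zero. Also $R_{T_B}\ge B$: some product $\Lambda_{j,T_B}$ is at least
$B>1$, and after deleting its initial blank slots we may assume $\mu_j^*=1$. So
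\[
\E_\infty[N]\ge\E_\infty[R_{\min\{T_B,n\}}]\ge B\,P_\infty(T_B\le n)
\longrightarrow B .
\]

\section{Proof of Theorem~\ref{thm:exact}}\label{apd:exact}

We may assume $K=\pt\,d(\mu,T)+C<\infty$. Then $\E_\infty[T]<\infty$ by
Lemma~\ref{lem:lower}, and \eqref{eq:any} gives
\begin{equation}\label{eq:K}
\E_t[N_t\mid\F_{t-1}]\le K\,\ind{T\ge t}.
\end{equation}
Let $v$ be the value of $\E_1[N]$ for $(\mu^*,T_B)$, which is finite by
Lemma~\ref{lem:upper}. The sampling times of $\mu^*$ depend only on the
arrivals. So under $P_t$ its samples from slot $t$ on are i.i.d.\ with density
$f_1$, independently of $\G_{t-1}$. The recursion for $W$ is monotone in its
starting value, so $(\mu^*,T_B)$ satisfies
\begin{equation}\label{eq:v}
\E_t[N_t\mid\G_{t-1}]\le v\,\ind{T_B\ge t},
\quad\text{with equality when }W_{t-1}=1 .
\end{equation}
By \eqref{eq:greedy}, $\pt\,d(\mu^*,T_B)\le v+C$. It thus suffices to prove
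$v\le K$.

Compute $W_k$ from the observations of $(\mu,T)$, and define a measure on
$[1,\infty)$ by
\[
\rho(A)=\E_\infty\Big[\sum_{k=1}^{T}\mu_k\ind{W_{k-1}\in A}\Big].
\]
Its mass is $\E_\infty[N]<\infty$. The corresponding measure $\rho^*$ for
$(\mu^*,T_B)$ has mass $\eta$ and is carried by $[1,B)$. Let $\xi$ have the law
of $L(X_1)$ under $P_\infty$, and put $\psi(w)=\E[(1-w\xi)^+]$.

\emph{Step 1: averaging over change points, as in \cite{Moustakides}.} Let
$\alpha_0=1$ and $\alpha_k=(1-W_{k-1}L(Z_k))^+$. Then
$W_k=W_{k-1}L(Z_k)+\alpha_k$, so
$W_{k-1}=\sum_{t=1}^{k}\alpha_{t-1}\Lambda_{t,k-1}$. A change of measure in each
term gives
\[
\sum_{t\ge1}\E_t[\alpha_{t-1}N_t]
=\sum_{k\ge1}\sum_{t=1}^{k}
\E_\infty\big[\alpha_{t-1}\Lambda_{t,k-1}\,\mu_k\ind{T\ge k}\big]
=\int w\,d\rho .
\]
Since $\alpha_k=0$ in blank slots, we also have
\[
\sum_{t\ge1}\E_t\big[\alpha_{t-1}\ind{T\ge t}\big]
=\E_\infty\Big[\sum_{k=0}^{T-1}\alpha_k\Big]
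\le1+\E_\infty\Big[\sum_{k=1}^{T}\alpha_k\Big]
=1+\int\psi\,d\rho .
\]
Equality holds here for $(\mu^*,T_B)$, because $\alpha_{T_B}=0$. Moreover,
$\alpha_{t-1}>0$ forces $W_{t-1}=1$. Hence \eqref{eq:K} and \eqref{eq:v} yield
\begin{equation}\label{eq:ratio}
\int w\,d\rho\le K\Big(1+\int\psi\,d\rho\Big),\qquad
\int w\,d\rho^*=v\Big(1+\int\psi\,d\rho^*\Big).
\end{equation}

\emph{Step 2: comparing the two measures.} For $x\in[0,\infty]$ let
$M(x)=\rho(\{w:w\le x\})$, and define $M^*$ likewise. The value of $W$ just
before the first sample is $1$. Its value just before any later sample is its
value just after the preceding one. So for $1\le x<B$, with $x/0=\infty$,
\[
M(x)\le1+\E_\infty\Big[\sum_{k=1}^{T}\mu_k\ind{W_k\le x}\Big]
=1+\E[M(x/\xi)].
\]
For $M^*$ equality holds, because $(\mu^*,T_B)$ takes at least one sample and
its last sample leaves $W\ge B>x$.

Put $c=\eta/\E_\infty[N]\le1$ and $\Delta=cM-M^*$. The function $\Delta$ is
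bounded and satisfies $\Delta(x)\le\E[\Delta(x/\xi)]$ on $[1,B)$. It is zero on
$[0,1)$, and it is nonpositive on $[B,\infty]$, where $M^*=\eta$. Take
$x\in[1,B)$ and independent copies $\xi_1,\xi_2,\ldots$ of $\xi$. Since $I>0$,
we have $P(\xi=1)<1$, so the walk $Y_n=x/(\xi_1\cdots\xi_n)$ leaves $[1,B)$ at
an almost surely finite time $\sigma$. The process
$\Delta(Y_{\min\{n,\sigma\}})$ is a bounded submartingale, and therefore
$\Delta(x)\le\E[\Delta(Y_\sigma)]\le0$.

Thus $c\rho$ has the same mass as $\rho^*$ and is stochastically larger. As $w$
is increasing and $\psi$ is nonincreasing, \eqref{eq:ratio} gives
\[
v\Big(1+\int\psi\,d\rho^*\Big)=\int w\,d\rho^*\le c\int w\,d\rho
\le K\Big(c+c\int\psi\,d\rho\Big)\le K\Big(1+\int\psi\,d\rho^*\Big).
\]
Hence $v\le K$, as required.

\end{document}
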